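\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{How many jumps does it take to test that a semi-Markov process is Markov?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe one trajectory of a semi-Markov process with $d$ states, visited at comparable frequencies, and test whether it is Markov. All transition probabilities and jump rates are unknown. At a fixed separation, the optimal number of jumps is of order $d^{2/3}$ when the sojourn law depends on the current state only. It is of order $d^{2/3}r^{1/3}$ when this law also depends on the next state through $r$ groups. The test rests on a characterization of the exponential law: if three conditionally i.i.d.\ variables have the same ratios as exponential variables, then their random common law is almost surely exponential. This characterization is stable at a logarithmic rate and no better, which produces a second regime. For $r=1$ and separations $\epsilon\le c/\log^2 d$, the optimal number of jumps is of order $d^{3/4}/\epsilon+d^{1/2}/\epsilon^2$.
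\end{abstract}

\section{Introduction}

A semi-Markov process (SMP) is a Markov process when each sojourn time is exponential and, given the current state, independent of the next one. Barbu, Gayraud, Limnios and Votsi \cite{BGLV} construct robust tests between semi-Markov kernels. They stress two motivations: choosing between Markov and semi-Markov models, and handling large state spaces. Their tests oppose a given kernel, or a ball around it, to distant alternatives. The hypothesis that the process is Markov is much larger, since it leaves one rate free in every state. With many states and a short trajectory, none of these rates can be estimated. We ask how long the trajectory must be before this hypothesis can be tested.

Tests of Markov against semi-Markov models on a fixed state space go back at least to Bhat and Deshpande \cite{BD}; see \cite{DP} for an application. The dependence on the number of states has been studied for testing identity to a given Markov chain \cite{DDG,WK}. We know of no such result for our problem.

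The closest work is that of Canonne, Diakonikolas, Kane and Stewart \cite{CDKS}, who test conditional independence given a variable with $d$ values. Their statistic estimates the square of a quadratic identity, so it needs four observations in a stratum. They also show, by matching moments, that three observations may carry no information. Lack of memory is a quadratic identity too, and among $d$ equally likely states fourth visits first occur after about $d^{3/4}$ jumps. One would therefore expect $d^{3/4}$ to be the answer. We show that this is correct for small separations and wrong for fixed ones. At a fixed separation three visits suffice, and the answer is $d^{2/3}$.

The reason is a characterization theorem. Kotlarski \cite{K} proved that the joint law of the ratios of three \emph{independent} positive variables characterizes the gamma laws. Pooling over states gives a mixture, to which this result does not apply, because departures in different states might cancel. The known characterizations of mixtures of exponential laws \cite{DF} and of Markov laws \cite{EFL} use the whole infinite sequence. For general mixtures, the number of observations per group needed for identification grows with the number of components \cite{VS}. We prove that for exponential laws three observations are enough, whatever the mixing distribution.

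Section 2 sets up the testing problem. Section 3 states the characterization and Section 4 the optimal sample sizes. All proofs are in Section 5.

\section{Framework and objectives}

\subsection{Semi-Markov processes}

Let $E$ have $d\ge2$ elements. Consider a Markov renewal process $(J_n,S_n)_{n\ge0}$ with $S_0=0$, sojourn times $X_n=S_n-S_{n-1}$ and kernel
\[
Q_x(y,dt)=P(x,y)F_{xy}(dt).
\]
Here $P$ is the transition matrix of the embedded chain and the $F_{xy}$ are laws on $(0,\infty)$. We observe $\mathcal H_n=(J_0,\dots,J_n,S_0,\dots,S_n)$. We take $J_0$ uniform, although the upper bounds hold for any initial law.

The set $E$ is partitioned into known groups $E_1,\dots,E_r$ of equal size, and $p_{xj}=P(x,E_j)$. Fix $b\ge2$ and positive integers $k,l$. We consider the kernels satisfying the following assumptions.
\begin{itemize}
\item[\textbf{A1}] The law $F_{xy}$ is the same for all $y\in E_j$; it is denoted by $F_{xj}$. Each $p_{xj}$ is either zero or in $[1/(br),b/r]$.
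\item[\textbf{A2}] For all $x,y\in E$,
\[
\frac1k\sum_{u=1}^kP^{(u)}(x,y)\ge\frac1{bd},\qquad P^{(l)}(x,y)\le\frac bd .
\]
\end{itemize}
For $r=1$ the sojourn law $F_x$ depends on the current state only. For $r=d$ it depends freely on both states. Assumption \textbf{A2} is Assumption \textbf{H1} of \cite{BGLV} with multiples of the uniform measure. It implies that the stationary law $\rho$ of $P$ satisfies $1/(bd)\le\rho(x)\le b/d$. We assume nothing about the moments, smoothness or time scales of the sojourn laws.

\subsection{Objectives}

Write $\bar F(t)=F((t,\infty))$, and let $e_a$ denote both the exponential law of rate $a$ and its density. A kernel is \emph{Markov} if $Q_x(y,dt)=P(x,y)e_{a_x}(dt)$ for some rates $a_x>0$. We measure departures by the Cram\'er--von Mises distance
\[
\omega^2(F,a)=\int_0^\infty\bigl(\bar F(t)-e^{-at}\bigr)^2ae^{-at}\,dt,\qquad \omega(F)=\inf_{a>0}\omega(F,a).
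\]
The function $\omega^2(F,\cdot)$ is continuous and tends to $1/3$ at $0$ and $\infty$. Hence $\omega(F)>0$ unless $F$ is exponential. Put
\[
\Delta^2(Q)=\frac1d\sum_{x\in E}\,\inf_{a>0}\sum_{j=1}^rp_{xj}\,\omega^2(F_{xj},a).
\]
Among the kernels satisfying \textbf{A1}--\textbf{A2}, we test
\[
H_0:\ Q\text{ is Markov}\qquad\text{against}\qquad H_1:\ \Delta(Q)\ge\epsilon .
\]
The \emph{risk} of a possibly randomized test is the sum of its maximal type I and type II error probabilities. Our objective is to determine $n^*(d,r,\epsilon)$, the least $n$ for which a test based on $\mathcal H_n$ has risk at most $1/3$.

The letters $c,C,\epsilon_0$ denote positive constants depending at most on $b,k,l$. The values of $c$ and $C$ may change from line to line.

\section{A characterization by three sojourn times}

For laws $F,G$ on $(0,\infty)$, set
\[
\kappa(F,G)=\inf_{a>0}\max\bigl(\|\bar F-\bar e_a\|_\infty,\|\bar G-\bar e_a\|_\infty\bigr).
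\]

\begin{Theorem}\label{char}
Let $(F,G)$ be a random pair of laws on $(0,\infty)$. Assume that the distribution of $(G,F)$ is at most $B$ times that of $(F,G)$. Given $(F,G)$, let $T_1,T_2,T_3$ be independent with laws $F,F,G$, and put
\[
D(s,t)=\PP(T_1>sT_3,\ T_2>tT_3)-\frac1{1+s+t},\qquad s,t\ge0 .
\]
If $\sup|D|\le\delta$ for some $\delta\in(0,1)$, then
\[
\EE\,\kappa(F,G)\le CB\bigl(\log(1/\delta)\bigr)^{-1/20},
\]
where $C$ is an absolute constant.
\end{Theorem}

The main case is $F=G$, $B=1$ and $D=0$. It reads: \emph{if $T_1,T_2,T_3$ are i.i.d.\ given a random law $F$, and $(T_1,T_2,T_3)/(T_1+T_2+T_3)$ is uniform on the simplex, then $F$ is almost surely exponential.}

Two observations do not suffice, even if their full joint law is known; see \eqref{two}. The logarithm is also necessary. The example in Section \ref{low3} shows that the exponent $1/20$ cannot be replaced by a number larger than $2$.

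\section{Testing the Markov hypothesis}

\subsection{Optimal numbers of jumps}

\begin{Theorem}\label{fixed}
For all $d,r$ and $0<\epsilon\le\epsilon_0$,
\[
c\,d^{2/3}r^{1/3}\le n^*(d,r,\epsilon)\le \exp(C\epsilon^{-40})\,d^{2/3}r^{1/3}.
\]
\end{Theorem}

\begin{Theorem}\label{small}
For all $d$ and $0<\epsilon\le c/\log^2d$,
\[
c\Bigl(\frac{d^{3/4}}{\epsilon}+\frac{d^{1/2}}{\epsilon^2}\Bigr)\le n^*(d,1,\epsilon)\le C\Bigl(\frac{d^{3/4}}{\epsilon}+\frac{d^{1/2}}{\epsilon^2}\Bigr).
\]
The upper bound holds for every $\epsilon\le\epsilon_0$.
\end{Theorem}

These results call for a few comments.
\begin{itemize}
\item If $\epsilon$ is fixed and $r=o(d)$, the hypothesis can be tested before most states have been visited. The test compares the ratios of three sojourn times in the same state with their exponential law. It estimates no rate.
\item For $r=1$ we have $n^*=d^{2/3+o(1)}$ when $\epsilon(\log d)^{1/40}\to\infty$, and $n^*=d^{3/4+o(1)}$ when $d^{-o(1)}\le\epsilon\le c/\log^2d$. A polylogarithmic gain in accuracy thus costs a power of $d$.
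\item By Theorem \ref{small}, the factor depending on $\epsilon$ in Theorem \ref{fixed} must be at least $\exp(c\epsilon^{-1/2})$ for small $\epsilon$. We have not optimized the exponent $40$. We do not determine the power of $\log d$ at which the regime changes, nor the analogue of Theorem \ref{small} for $r>1$.
\end{itemize}

\subsection{Hellinger separation and general state spaces}

The semi-distance used in \cite{BGLV} is $d_\mu^2(Q,Q')=\int h^2(Q_x,Q'_x)\,\mu(dx)$, where $h$ is the Hellinger distance. Let $\mu$ be the uniform probability on $E$.

\begin{cor}\label{hell}
Restrict the model to sojourn laws with nonincreasing densities, and let $H_1$ consist of the kernels at $d_\mu$-distance at least $\epsilon$ from every Markov kernel. For each sufficiently small fixed $\epsilon$, the optimal number of jumps is of order $d^{2/3}r^{1/3}$.
\end{cor}

On a continuous state space, some restriction on the dependence of $F_x$ on $x$ is unavoidable.

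\begin{cor}\label{cont}
Let $E=[0,1]$, let the embedded chain be i.i.d.\ uniform, and put $\Delta^2(Q)=\int_0^1\omega^2(F_x)\,dx$. For $\epsilon\le\epsilon_0$ and every $n$, every test has risk at least $1$.
\end{cor}

\section{Proofs}

\subsection{A lemma on sums of exponential variables}

We shall build a nonnegative cubic functional of a law that nearly vanishes at exponential laws. It uses an approximate inversion of the Laplace transform by a finite sum. The idea of such an inversion is Phragm\'en's \cite{Ph}, and sums of exponential variables are the classical kernels of Hirschman and Widder \cite{HW}. What we need in addition is the last estimate below.

Let $m\ge2$, $\gamma=m^{-1/10}$ and $t_i=i^{9/10}\sum_{j=1}^mj^{-9/10}$ for $1\le i\le m$. Then $1/\gamma\le t_i\le10m$. Let $\Theta$ be a sum of independent exponential variables with rates $t_1,\dots,t_m$. Its distribution function $\psi$ satisfies
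\[
1-\psi(\lambda)=\sum_{i=1}^mc_ie^{-t_i\lambda},\qquad c_i=\prod_{j\ne i}(1-t_i/t_j)^{-1}.
\]
Put $\Gamma=1+\sum_i|c_i|$ and $I(t)=\int_0^\infty e^{-t\lambda}\psi(\lambda)^2\,d\lambda/\lambda$.

\begin{Lemma}\label{exp}
With absolute constants,
\[
\EE(\Theta-1)^2\le C\gamma^2,\quad \Gamma\le Ce^{10m},\quad I(1)\le60,\quad \sum_i|c_i|I(t_i)\le C\gamma .
\]
\end{Lemma}

\begin{proof}
The first bound holds because $\sum_it_i^{-1}=1$ and $\sum_it_i^{-2}\le\gamma^2\sum_ii^{-9/5}$.

Let $\phi(s)=\EE e^{-s\Theta}=\prod_j(1+s/t_j)^{-1}$, and let $0<t\le10m$. Under the law tilted by $e^{-t\Theta/2}$, the variable $\Theta$ is a sum of $m$ independent exponential variables with rates at most $15m$. Its inverse therefore has tilted mean at most $15m/(m-1)\le30$. Since $\psi(\lambda)\le e^{t\lambda/2}\phi(t/2)$,
\begin{equation}\label{I}
I(t)\le\phi(t/2)\,\EE\int_\Theta^\infty e^{-t\lambda/2}\frac{d\lambda}\lambda
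\le\frac2t\,\phi(t/2)\,\EE\frac{e^{-t\Theta/2}}{\Theta}\le\frac{60}t\,\phi(t/2)^2 .
\end{equation}
In particular $I(1)\le60$.

For $v>0$ put $z=v^{-9/10}$ and
\[
g(v)=\log\bigl|(1-z)(1+z/2)^2\bigr|=\log\bigl|1-\tfrac34z^2-\tfrac14z^3\bigr| .
\]
This function is integrable on $(0,\infty)$. It is monotone on $(0,1)$, and monotone and negative on $(1,\infty)$. Changing variables and integrating by parts gives
\[
\int_0^\infty g=-\,\mathrm{p.v.}\!\int_0^\infty z^{-1/9}\Bigl(\frac1{1-z}+\frac1{2+z}\Bigr)dz
=\pi\,\frac{\cos(\pi/9)-2^{-1/9}}{\sin(\pi/9)} .
\]
Here we used Euler's integrals $\int_0^\infty z^{s-1}(1+z)^{-1}dz=\pi/\sin\pi s$ and $\mathrm{p.v.}\int_0^\infty z^{s-1}(1-z)^{-1}dz=\pi\cot\pi s$ with $s=8/9$. The result is positive, as $\cos(\pi/9)>0.93>2^{-1/9}$.

By piecewise monotonicity, the Riemann sums $i^{-1}\sum_{j\ge1,\,j\ne i}g(j/i)$ converge to this integral as $i\to\infty$. For $i\le m$ the terms with $j>m$ are negative. Hence, uniformly in $m$,
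\[
|c_i|\,\phi(t_i/2)^2=\frac49\exp\Bigl(-\sum_{j\le m,\,j\ne i}g(j/i)\Bigr)\le Ce^{-ci}.
\]
Together with \eqref{I} and $t_i\ge1/\gamma$, this gives the last bound. Finally, Jensen's inequality gives $\phi(t_i/2)^2\ge e^{-t_i}\ge e^{-10m}$, which bounds $\Gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{char}}

Take $m=\lfloor\log(1/\delta)/31\rfloor$ and $L=e^{11m}$. Since $\kappa\le1$, we may assume that $m$ is large. For a law $H$ on $(0,\infty)$, define
\[
V_H(u)=\sum_ic_i\bar H(t_iu),\qquad A_H(u)=\sum_i|c_i|\bar H(t_iu).
\]
Then $|V_H|\le A_H$. The function $A_H$ is nonincreasing, with $A_H(0+)\ge\sum_ic_i=1$ and $A_H(\infty)=0$. Set
\begin{align*}
\Psi_t(F,G)&=\int_0^\infty\bigl(\bar G(tu)-\bar G(Ltu)\bigr)\bigl(1-V_F(u)\bigr)^2\frac{du}u,\\
\Psi&=\sum_i|c_i|\bigl(\Psi_{t_i}(F,G)+\Psi_{t_i}(G,F)\bigr),\qquad
\Psi'=\Psi_1(F,G)+\Psi_1(G,F).
\end{align*}
Both $\Psi$ and $\Psi'$ are nonnegative, symmetric in $(F,G)$ and invariant under a common change of scale.

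\medskip\noindent\textbf{Step 1: expectations.}
The hypothesis says that, for all $s,t\ge0$,
\[
\Bigl|\EE\bigl[\bar F(sT_3)\bar F(tT_3)\bigr]-\int_0^\infty e^{-s\lambda}e^{-t\lambda}e^{-\lambda}d\lambda\Bigr|\le\delta .
\]
Writing $1=\bar F(0)$ and expanding the square, we obtain for $v>0$
\[
\EE\bigl(1-V_F(vT_3)\bigr)^2\le\int_0^\infty\psi(v\lambda)^2e^{-\lambda}d\lambda+\delta\Gamma^2 .
\]
Now $\bar G(tu)-\bar G(Ltu)=\PP(tu<T_3\le Ltu\mid F,G)$. The substitution $u=vT_3$ gives
\[
\EE\,\Psi_t(F,G)=\int_{1/(Lt)}^{1/t}\EE\bigl(1-V_F(vT_3)\bigr)^2\frac{dv}v\le I(t)+\delta\Gamma^2\log L .
\]
Also $\EE\Psi_t(G,F)\le B\,\EE\Psi_t(F,G)$, and $\delta\Gamma^3\log L\le Cme^{-m}$. By Lemma \ref{exp},
\[
\EE\Psi\le CB\gamma,\qquad\EE\Psi'\le CB .
\]
By the Cauchy--Schwarz inequality, it now suffices to prove the deterministic bound
\begin{equation}\label{cubic}
\kappa(F,G)\le C\bigl(\sqrt\gamma+\sqrt\Psi+\sqrt{\Psi\Psi'}\bigr).
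\end{equation}
For this we may assume that $\Psi$ is below a small absolute constant.

\medskip\noindent\textbf{Step 2: $V_F$ and $V_G$ are close to a step function.}
Let $u_H=\inf\{u:A_H(u)\le1/2\}\in(0,\infty)$. By symmetry and scaling, assume $u_G\le u_F=1$. Put $A=A_F+A_G$. For $u\ge1$, both $1-V_F(u)$ and $1-V_G(u)$ are at least $1/2$. Therefore
\begin{equation}\label{right}
\int_1^LA(u)\frac{du}u=\int_1^\infty\bigl(A(u)-A(Lu)\bigr)\frac{du}u\le4\Psi .
\end{equation}
In particular $A(3)\le4\Psi\le1/4$. For $H\in\{F,G\}$ and $3/L\le u<u_H$, it follows that $A_H(u)-A_H(Lu)\ge1/4$. Taking $H=F$ gives
\begin{equation}\label{leftG}
\int_{3/L}^1(1-V_G)^2\frac{du}u\le4\Psi .
\end{equation}
Since $1-V_G\ge1/2$ on $[u_G,1]$, this implies the first bound below. The second follows by taking $H=G$:
\begin{equation}\label{leftF}
\log(1/u_G)\le16\Psi\le1,\qquad\int_{3/L}^{u_G}(1-V_F)^2\frac{du}u\le4\Psi .
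\end{equation}

\medskip\noindent\textbf{Step 3: inversion.}
The density of $\Theta$ is $\sum_ic_it_ie^{-t_i\lambda}$. Substituting $t_i\lambda=t/u$ in the $i$th term, we get
\begin{equation}\label{inv}
\EE\,\bar H(t/\Theta)-e^{-t}=\int_0^\infty\bigl(V_H(u)-\one_{\{u<1\}}\bigr)\,\frac tu\,e^{-t/u}\,\frac{du}u ,
\end{equation}
where the expectation is over $\Theta$ only. Let $t\in[\gamma,1/\gamma]$ and $H\in\{F,G\}$. The range $u\notin[3/L,L]$ contributes at most
\[
\Gamma\bigl(e^{-\gamma L/3}+1/(\gamma L)\bigr)\le C\gamma
\]
in absolute value. The range $[1,L]$ contributes at most $4\Psi$, by \eqref{right}. For $H=G$, the range $[3/L,1]$ contributes at most $\sqrt\Psi$, by \eqref{leftG} and Cauchy--Schwarz. Thus
\[
|\EE\,\bar G(t/\Theta)-e^{-t}|\le C(\gamma+\sqrt\Psi),
\]
and monotonicity extends this bound to all $t>0$. As $\PP(|\Theta-1|>\sqrt\gamma)\le C\gamma$,
\[
\EE\,\bar G\bigl((1+\sqrt\gamma)t/\Theta\bigr)-C\gamma\le\bar G(t)\le\EE\,\bar G\bigl((1-\sqrt\gamma)t/\Theta\bigr)+C\gamma .
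\]
Hence $\|\bar G-\bar e_1\|_\infty\le C(\sqrt\gamma+\sqrt\Psi)$.

In particular $\bar G(u)-\bar G(Lu)\ge1/4$ on $[u_G,1]\subset[1/3,1]$. By \eqref{leftF} and the definition of $\Psi'$,
\[
\int_{u_G}^1|1-V_F|\frac{du}u\le(16\Psi)^{1/2}(4\Psi')^{1/2}.
\]
For $H=F$, the range $[3/L,1]$ therefore contributes at most $\sqrt\Psi+8\sqrt{\Psi\Psi'}$ to \eqref{inv}. The argument used for $G$ now bounds $\|\bar F-\bar e_1\|_\infty$ and proves \eqref{cubic}. \hfill$\Box$

\subsection{Averages along the trajectory}

We use the random subsampling of Birg\'e \cite{B}, as in \cite{BGLV}. Let $Y_1,Y_2,\dots$ be i.i.d.\ uniform on $\{1,\dots,k\}$ and independent of the process. Put
\[
\tau_0=0,\qquad\tau_i=\tau_{i-1}+1+l+Y_i,\qquad Z_i=(J_{\tau_i},J_{\tau_i+1},X_{\tau_i+1}).
\]
Then $(Z_i)$ is a Markov chain with stationary law $\pi(x,y,dt)=\rho(x)Q_x(y,dt)$. By \textbf{A2}, its transition kernel lies between $b^{-2}\pi$ and $b^2\pi$.

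For $p\in\{3,4\}$, let $N=\lfloor(n-1)/(p(k+l+1))\rfloor$, so that $Z_1,\dots,Z_{pN}$ are observed. Split them into $p$ consecutive blocks of length $N$. For a function $f$ of $p$ variables, let $\widehat f$ be its average over the $N^p$ ways of taking the $a$th argument from the $a$th block, $1\le a\le p$. For $A\subset\{1,\dots,p\}$, let $f_A$ be obtained by integrating the variables outside $A$ against $\pi$.

\begin{Lemma}\label{ustat}
For every initial law,
\[
\EE\bigl(\widehat f-\pi^{\otimes p}f\bigr)^2\le C\sum_{A\ne\emptyset}N^{-|A|}\|f_A\|^2_{L^2(\pi^{\otimes A})}.
\]
\end{Lemma}

\begin{proof}
The joint law of the blocks is at most $b^{2p}$ times that of independent stationary blocks, so it suffices to treat the latter. By the minorization, the transition operator has norm at most $1-b^{-2}$ on centred functions in $L^2(\pi)$. The empirical measure $\pi_a$ of block $a$ therefore satisfies
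\[
\EE\bigl((\pi_a-\pi)g\bigr)^2\le2b^2N^{-1}\|g\|^2_{L^2(\pi)} .
\]
Now $\widehat f-\pi^{\otimes p}f=\sum_{A\ne\emptyset}\bigl(\bigotimes_{a\in A}(\pi_a-\pi)\bigr)f_A$. Apply the last inequality to one block at a time in each term.
\end{proof}

Below, the $a$th argument of $f$ is written $(x_a,y_a,\theta_a)$, and $j_a$ is the group of $y_a$.

\subsection{Proof of Theorem \ref{fixed}}\label{pf2}

\subsubsection*{Construction of the test}

Let $W=d^2r\sum_{x,j}\rho(x)^3p_{xj}^2$, which lies in $[1,b^3]$. Draw $(x,j,j')$ with probability $d^2r\rho(x)^3p_{xj}^2p_{xj'}/W$, and put $(F,G)=(F_{xj},F_{xj'})$. This pair satisfies the assumption of Theorem \ref{char} with $B=b^2$. Under $H_0$ its function $D$ vanishes.

For each $(x,j')$, use in the definition of $\Delta$ a rate $a$ that approaches the infimum of $\|\bar F_{xj'}-\bar e_a\|_\infty$. The triangle inequality gives
\[
\Delta^2(Q)\le\frac9d\sum_{x,j,j'}p_{xj}p_{xj'}\,\kappa(F_{xj},F_{xj'})^2\le C\,\EE\,\kappa(F,G).
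\]
By Theorem \ref{char}, under $H_1$ we have $\sup|D|\ge\delta:=\exp(-C\epsilon^{-40})$.

Let $M=\lceil4/\delta\rceil$ and $\mathcal G=\{i/(M-i):0\le i<M\}$. Both terms of $D$ are monotone in each variable and vanish at infinity. The second varies by at most $2/M$ on each cell of the grid $\mathcal G^2$, including the unbounded cells. Hence $\max_{\mathcal G^2}|D|\ge\delta/2$ under $H_1$. Define
\[
f^{s,t}=d^2r\,\one_{\{x_1=x_2=x_3,\ j_1=j_2\}}\Bigl(\one_{\{\theta_1>s\theta_3,\ \theta_2>t\theta_3\}}-\frac1{1+s+t}\Bigr).
\]
We reject $H_0$ when $\max_{(s,t)\in\mathcal G^2}|\widehat f^{s,t}|>\delta/4$.

\subsubsection*{Error probabilities}

We have $\pi^{\otimes3}f^{s,t}=WD(s,t)$ and $\|f^{s,t}_A\|_2^2\le W\|f^{s,t}_A\|_\infty$. The last supremum is at most $C$, $Cdr$ and $d^2r$ for $|A|=1,2,3$ respectively. Let $N\ge R(d^2r)^{1/3}$ with $R\ge1$. Since $dr\le(d^2r)^{2/3}$, Lemma \ref{ustat} gives
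\[
\EE\bigl(\widehat f^{s,t}-WD(s,t)\bigr)^2\le C\Bigl(\frac1N+\frac{dr}{N^2}+\frac{d^2r}{N^3}\Bigr)\le\frac CR .
\]
By Chebyshev's inequality and a union bound, each error probability is at most $CM^2/(R\delta^2)$. Taking $R=C\delta^{-4}$ proves the upper bound.

\subsubsection*{Lower bound}

We use two priors on kernels. The null prior is carried by $H_0$, and the alternative prior gives mass at least $1/2$ to $H_1$. If the resulting laws of $\mathcal H_n$ are at total variation distance $v$, every test has risk at least $1/2-v$. It thus suffices to obtain $v<1/6$.

Let $f_s=(1-s)e_1+se_2$ and $f_\pm=f_{\pm1/3}$. The functions $f_\pm$ are nonincreasing, nonexponential probability densities. They satisfy
\begin{equation}\label{two}
f_++f_-=2e_1,\qquad\tfrac23f_+^{\otimes2}+\tfrac13f_-^{\otimes2}=\tfrac89e_1^{\otimes2}+\tfrac19e_2^{\otimes2}.
\end{equation}
The second identity holds because both sides average $f_s^{\otimes2}$ over a law with $\EE s=\EE s^2=1/9$.

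\medskip\noindent\textsc{Case $r\le2$.}
Take $P(x,y)=1/d$ and $F_{xj}=F_x$. Draw the $F_x$ independently, with the weights on the right of \eqref{two} under the null prior and those on the left under the alternative prior. Every alternative has $\Delta\ge\omega_0:=\min(\omega(f_+),\omega(f_-))>0$. The two averaged likelihoods agree unless some state is left three times. Hence $v\le n^3/d^2$.

\medskip\noindent\textsc{Case $r\ge3$.}
Split $\{1,\dots,r\}$ into $\lfloor r/3\rfloor$ triples and at most two singletons, and call these sets cells. The row $Q_x$ will have density $w_j(t)/d$ at $(y,t)$ for $y\in E_j$. Rows are drawn independently. Each row first receives one of two types, with equal probabilities:
\[
\begin{array}{l|cc}
&\text{type }1&\text{type }2\\ \hline
\text{null prior}&(e_1,e_1,e_1)&(\frac32e_2,\frac34e_2,\frac34e_2)\\[2pt]
\text{alternative prior}&(\frac32f_+,\frac34f_-,\frac34f_-)&(e_2,e_2,e_2)
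\end{array}
\]
On each triple, the $w_j$ are the three listed functions in an independent uniformly random order. On singletons $w_j$ is their average, which is $e_a$ for type $a$ under both priors.

All transition probabilities lie in $[3/(4d),3/(2d)]$, so \textbf{A1}--\textbf{A2} hold. The null kernels are Markov. Under the alternative prior, with probability at least $1/2$, at least half of the rows have type 1. In that case $\Delta^2\ge3\omega_0^2/10$.

The averaged likelihood is a product over states. Suppose that a state is left $q$ times, towards $q$ distinct cells. Its factor is then $d^{-q}(e_1^{\otimes q}+e_2^{\otimes q})/2$ under both priors.

The factors also agree for a state left exactly twice, towards the same cell. This is clear for a singleton. For a triple, \eqref{two} shows that under both priors
\[
\EE\sum_jw_j^{\otimes2}=\tfrac12\bigl(3e_1^{\otimes2}+\tfrac{27}8e_2^{\otimes2}\bigr),\qquad
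\EE\Bigl(\sum_jw_j\Bigr)^{\otimes2}=\tfrac92\bigl(e_1^{\otimes2}+e_2^{\otimes2}\bigr),
\]
where the sums run over the triple. By exchangeability, these two quantities determine every $\EE(w_j\otimes w_{j'})$.

The likelihoods therefore agree unless there are distinct indices $i_1,i_2,i_3<n$, with $i_1<i_2$, such that $J_{i_1}=J_{i_2}=J_{i_3}$ and the groups of $J_{i_1+1}$ and $J_{i_2+1}$ lie in the same cell. The law of any five or fewer terms of the embedded chain is at most $C$ times uniform. The event above thus has probability at most $C/(d^2r)$, except when $(i_1,i_2,i_3)=(i,i+1,i+2)$, where the bound is $C/d^2$. Hence
\[
v\le C\Bigl(\frac{n^3}{d^2r}+\frac n{d^2}\Bigr),
\]
which is less than $1/6$ for $n\le c(d^2r)^{1/3}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{small}: upper bound}

As in \cite{CDKS}, we estimate the squared norm of a quadratic identity. Here the norm must be scale invariant. Let $\mathbb H=L^2\bigl((0,\infty)^2,(s+t)^{-2}ds\,dt\bigr)$. For $\theta,\theta'>0$, put
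\[
\xi(s,t)=\one_{\{\theta>s+t\}}-\one_{\{\theta>s,\ \theta'>t\}},\qquad
\Lambda=\log\frac{\theta+\theta'}{\min(\theta,\theta')}.
\]
The function $\xi$ vanishes unless $\min(\theta,\theta')\le s+t<\theta+\theta'$. Hence $\|\xi\|^2_{\mathbb H}\le\Lambda$. With $K=\lceil4\log(1/\epsilon)\rceil$, define
\[
\zeta(\theta,\theta')=\Bigl(\xi\one_{\{\Lambda\le K\}},\ \bigl(\one_{\{\Lambda>i\}}-2e^{-i}\bigr)_{1\le i\le K}\Bigr)\in\mathbb H\oplus\mathbb R^K .
\]
For $\theta,\theta'$ i.i.d.\ with law $F$, let $\alpha(F)=\|\EE\zeta\|$ and $\beta(F)=\EE\|\zeta\|^2$. Both are scale invariant.

\begin{Lemma}\label{quad}
If $F$ is exponential, then $\alpha(F)\le2\epsilon^2$. For every $F$,
\[
\beta(F)\le5+2\sqrt K\,\alpha(F),\qquad\omega(F)\le10\,\alpha(F)+10\,\epsilon^4 .
\]
\end{Lemma}

\begin{proof}
For exponential $F$ we have $\EE\xi=0$ and $\PP(\Lambda>v)=2e^{-v}$ for $v\ge\log2$. Hence $\alpha\le\EE[\sqrt\Lambda\,\one_{\{\Lambda>K\}}]\le2e^{-K/2}\le2\epsilon^2$.

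In general $\|\zeta\|^2\le2+2\sum_{i\le K}\one_{\{\Lambda>i\}}$, and $\sum_{i\le K}\PP(\Lambda>i)\le2/(e-1)+\sqrt K\alpha$. This bounds $\beta$.

For the last claim, choose the scale so that $\int_0^\infty\bar F(s)e^{-s}ds=1/2$. Put
\[
U(t)=\int_0^\infty\bar F(s+t)e^{-s}ds,\qquad
u(t)=U(t)-\tfrac12\bar F(t)=\int_0^\infty\EE\xi(s,t)\,e^{-s}ds .
\]
Then $U'=U-\bar F=-U+2u$ almost everywhere, and $U(0)=1/2$. Solving this equation gives
\[
\bar F(t)-e^{-t}=4\int_0^te^{-(t-v)}u(v)\,dv-2u(t).
\]
Convolution with $e^{-t}$ has norm at most $2/3$ on $L^2(e^{-t}dt)$. Therefore
\[
\omega(F)\le5\|u\|_{L^2(e^{-t}dt)}\le5\|\EE\xi\|_{L^2(e^{-s-t}ds\,dt)} .
\]
Since $e^{-s-t}\le(s+t)^{-2}$ and $|\xi|\le1$, the last norm is at most $\alpha+\PP(\Lambda>K)\le2\alpha+2e^{-K}$.
\end{proof}

Write $\alpha_x=\alpha(F_x)$, $\beta_x=\beta(F_x)$ and $S=d^{-1}\sum_x\alpha_x^2$. For small $\epsilon$, Lemma \ref{quad} gives $S\le4\epsilon^4$ under $H_0$ and $S\ge\epsilon^2/400$ under $H_1$. Take $p=4$ and
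\[
f=d^3\,\one_{\{x_1=x_2=x_3=x_4\}}\bigl\langle\zeta(\theta_1,\theta_2),\zeta(\theta_3,\theta_4)\bigr\rangle .
\]
Then $\pi^{\otimes4}f=d^3\sum_x\rho(x)^4\alpha_x^2\in[b^{-4}S,b^4S]$. By Cauchy--Schwarz, Lemma \ref{quad} and the bound $\alpha_x\le\sqrt{dS}$,
\begin{align*}
\|f_A\|_2^2&\le\frac Cd\sum_x\beta_x\alpha_x^2\le C\bigl(S+\sqrt{Kd}\,S^{3/2}\bigr)&&\text{if }|A|=1,\\
\|f_A\|_2^2&\le Cd^{|A|-2}\sum_x\beta_x^2\le Cd^{|A|-1}(1+KS)&&\text{if }|A|\ge2 .
\end{align*}
Let $N\ge R(d^{3/4}/\epsilon+d^{1/2}/\epsilon^2)$ with $R\ge1$. Then $d^{i-1}/N^i\le\epsilon^4/R$ for $i=2$ and $i=4$, and hence also for $i=3$. As $K\epsilon^2\le C$, Lemma \ref{ustat} gives
\[
\EE\bigl(\widehat f-\pi^{\otimes4}f\bigr)^2\le C(S+\epsilon^2)^2/R .
\]
Reject $H_0$ when $\widehat f>\epsilon^2/(800b^4)$. For $\epsilon\le\epsilon_0$, Chebyshev's inequality bounds both error probabilities by $C/R$. A large constant $R$ completes the proof. \hfill$\Box$

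\subsection{Proof of Theorem \ref{small}: lower bound}\label{low3}

We first record how to check the separation.

\begin{Lemma}\label{sep}
Suppose that $(\bar F_\eta(t)-e^{-t})/\eta$ converges uniformly, as $\eta\downarrow0$, to a continuous function $\chi(t)$ that is not a multiple of $te^{-t}$. Then $\liminf_{\eta\downarrow0}\omega(F_\eta)/\eta>0$.
\end{Lemma}

\begin{proof}
Otherwise $\omega(F_\eta,a_\eta)=o(\eta)$ along a sequence, and so $\omega(e_1,a_\eta)=O(\eta)$. Since
\[
\omega^2(e_1,a)=\frac{2(a-1)^2}{3(a+2)(2a+1)},
\]
the ratio $(a_\eta-1)/\eta$ has a finite limit $z$ along a subsequence. Fatou's lemma then gives $\chi(t)=-zte^{-t}$, a contradiction.
\end{proof}

Take $P(x,y)=1/d$. Let $f$ be a density, and let $g$ satisfy $|g|\le1/2$ and $\int gf=0$. Put $\sigma^2=\int g^2f$. Give $F_x$ the density $(1+s_xg)f$, where the $s_x$ are i.i.d.\ with law $\nu_0$ or $\nu_1$ on $[-\sqrt2,\sqrt2]$. Suppose that these two laws have equal moments of orders below $p$, and that one of them has mass at least $1/2$ at zero.

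Condition on the embedded chain. The $N_x$ sojourn times in $x$ then have two possible densities with respect to $f^{\otimes N_x}$, and one of them is at least $1/2$. By orthogonality, their squared $L^2$ distance is at most $4\sum_{i\ge p}\binom{N_x}i(2\sigma^2)^i$. We bound the Kullback--Leibler divergence by the $\chi^2$ divergence and use $\EE\binom{N_x}i\le(n/d)^i/i!$. One of the two Kullback--Leibler divergences between the laws of $\mathcal H_n$ is thus at most
\[
8d\sum_{i\ge p}\frac{(2\sigma^2n/d)^i}{i!}.
\]
By Pinsker's inequality, their total variation distance is below $1/12$ whenever
\begin{equation}\label{match}
n\sigma^2\le c\,d^{1-1/p}.
\end{equation}
We apply this twice, together with the two-prior argument of Section \ref{pf2}.

\medskip\noindent\textsc{The term $d^{1/2}/\epsilon^2$.}
This is the construction of Paninski \cite{Pa}. Take $f=e_1$, $g(t)=\eta(2e^{-t}-1)$, $\nu_0=\delta_0$, $\nu_1$ uniform on $\{-1,1\}$ and $p=2$. By Lemma \ref{sep}, all alternatives satisfy $\Delta\ge\epsilon$ if $\eta=C\epsilon$. As $\sigma\le\eta$, \eqref{match} gives $n^*\ge c\sqrt d/\epsilon^2$.

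\medskip\noindent\textsc{The term $d^{3/4}/\epsilon$.}
Following \cite{CDKS}, we match three moments along a line through two null laws. The line through two exponential densities cannot be extended beyond the faster one, because the tail becomes negative. We therefore modify the tail.

Let $0<h\le1/16$, $T=1/(4h)$ and $f=(e_{1+h}+e_{1-h})/2$. Put
\[
g_0(t)=\frac{e_{1+h}(t)-e_{1-h}(t)}{2f(t)}=\tanh(\operatorname{artanh}h-ht),
\]
so that $|g_0(t)|\le h(2+t)$. Let $g=g_0$ on $(0,T]$. On $(T,\infty)$, let $g$ be the conditional mean of $g_0$ over that interval under $f$. Then $\int gf=0$, $|g|\le h(4+T)\le1/2$ and $\sigma^2\le Ch^2$. Take $p=4$ and
\[
\nu_0=\tfrac12(\delta_{-1}+\delta_1),\qquad\nu_1=\tfrac12\delta_0+\tfrac14(\delta_{-\sqrt2}+\delta_{\sqrt2}).
\]
The survival function of $f$ is $e^{-t}\cosh(ht)$. Lemma \ref{sep} gives $\omega(f)\ge ch^2$ for small $h$. With $h^2=C\epsilon$, the prior built from $\nu_1$ therefore gives mass at least $1/2$ to $H_1$.

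The densities $(1\pm g)f$ coincide with $e_{1\pm h}$ on $(0,T]$. Replacing them by $e_{1\pm h}$ turns the prior built from $\nu_0$ into a prior on $H_0$. It changes the law of $\mathcal H_n$ by at most $ne^{-1/(8h)}$ in total variation. For $n\le cd^{3/4}/h^2$ and $h\le c/\log d$, this is below $1/12$, and \eqref{match} holds. Hence $n^*\ge cd^{3/4}/\epsilon$ when $\epsilon\le c/\log^2d$. \hfill$\Box$

\medskip
The same example limits the rate in Theorem \ref{char}. Let $F=G$ have density $(1+sg)f$ with $s\sim\nu_1$. Three observations have the same law as under $\nu_0$, so $\sup|D|\le3e^{-1/(8h)}$. On the other hand, $\EE\kappa(F,F)\ge\omega(f)/2\ge ch^2$.

\subsection{Proofs of Corollaries \ref{hell} and \ref{cont}}

Suppose that laws $F_i$ have nonincreasing densities and that $\omega(F_i,1)\to0$. The convex functions $\bar F_i$ then converge to $e^{-t}$ on $(0,\infty)$, so their derivatives converge too. Scheff\'e's lemma gives $h(F_i,e_1)\to0$. By scaling, for each $\epsilon$ there is $C_\epsilon$ such that
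\[
h^2(F,e_a)\le\epsilon^2/2+C_\epsilon\,\omega^2(F,a)
\]
for all $a$ and all $F$ with a nonincreasing density. Comparing $Q$ with the Markov kernels that have the same embedded chain, we see that $d_\mu$-separation $\epsilon$ implies $\Delta^2(Q)\ge\epsilon^2/(2C_\epsilon)$. The upper bound of Theorem \ref{fixed} thus applies.

Conversely, $\omega(F,a)$ is at most the total variation distance, so $(1-h^2(F,e_a))^2\le1-\omega^2(F,a)$. Let $Q'$ be any Markov kernel, with rates $a_x$. By Cauchy--Schwarz,
\[
1-h^2(Q_x,Q'_x)\le\Bigl(1-\sum_jp_{xj}\,\omega^2(F_{xj},a_x)\Bigr)^{1/2}.
\]
Hence $d_\mu^2(Q,Q')\ge\Delta^2(Q)/2$. The priors of Section \ref{pf2} use only nonincreasing densities, so the lower bound applies as well. This proves Corollary \ref{hell}.

For Corollary \ref{cont}, divide $[0,1]$ into $d$ equal intervals. Use the priors of the case $r\le2$, with $F_x$ constant on each interval. They are carried by $H_0$ and $H_1$ respectively, so every test has risk at least $1-n^3/d^2$. Let $d\to\infty$. \hfill$\Box$

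\end{document}
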